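# Spurious Episodes Can Outnumber the Generating Episode: A Tight Logarithmic Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**—Laxman, Sastry, and Unnikrishnan attached a Hidden Markov Model, called an EGH, to every serial episode. They showed that frequency ranks these models as their most likely state sequences do. We determine how far this ranking can mislead when an EGH itself generates an unlimited amount of data. The generating episode has $N$ distinct event types, the alphabet has size $M$, and the noise parameter is $\eta$. We keep $\lambda=M(1-\eta)/\eta$ in a fixed compact subinterval of $(0,\infty)$ and take $N$ large. Competing episodes may repeat event types. For $\lambda\le1$, the counted occurrences of the generating episode contain a fraction $\Theta(1/N)$ of the planted events. We construct an episode with $O(N\log N)$ nodes whose fraction is $\Omega(1/\log N)$, and prove that this order is optimal over episodes of all sizes. The advantage persists up to $\lambda=1+c/\log N$, and is $o(1/\log N)$ once $(\lambda-1)\log N\to\infty$. We also show that, for $\lambda\le1+c/(\sqrt N\log^2N)$, the most frequent $N$-node episodes eventually differ from the maximum-likelihood ones. This range includes noise levels admitted by the original theorems.

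**Index Terms**—Frequent episodes, nonoverlapping occurrences, Hidden Markov Models, consistency, controlled random walks.

## 1 Introduction

Frequent episodes [2] summarize an event stream by the ordered patterns that recur in it. Laxman, Sastry, and Unnikrishnan [1] gave this method a statistical interpretation through Episode Generating HMMs (EGHs). For a fixed noise parameter $\eta<M/(M+1)$, they compared episodes of equal size. The one with more nonoverlapping occurrences has the larger likelihood along its best state sequence. Their assumption A1 says that maximizing this quantity also maximizes the full likelihood. Under A1, the most frequent episode is therefore a maximum-likelihood estimate. Later work developed faster counting [3], mixtures of EGHs [4], and models for pairs of episodes [5].

The most favorable test of this interpretation is an infinitely long stream produced by a single EGH. One might expect the generating episode to be the most frequent one there, at least when its event types are distinct. We show that this is false, and we find the order of the largest possible failure.

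Write $\lambda=M(1-\eta)/\eta$, so that the condition of [1] reads $\lambda>1$. We keep $\lambda$ bounded away from zero and infinity and take the size $N$ of the generating episode large. Our first contribution is a construction. For $\lambda\le1+c/\log N$, some episode covers more of the data than the generating episode by a factor $1+\Omega(1/\log N)$. A variant wins with exactly $N$ nodes, in a narrower range of $\lambda$. These episodes may repeat event types. Our second contribution is a matching bound. No episode of any size gains more than a factor $1+O(N^{-c(\lambda-1)_+}/\log N)$, where $x_+=\max(x,0)$.

Estimation along the best state sequence is known to be biased for general HMMs. The closest work in this respect is that of Lember and Koloydenko [6] and of Allahverdyan and Galstyan [7], who study estimates of continuous parameters. Periodic words have been matched against uniformly random words in [8], and embeddings of a planted random subsequence are counted in [9]. We are not aware of earlier estimates for the largest limiting episode frequency in the output of an EGH.

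Section 2 fixes the model and computes the frequency of the generating episode. Section 3 turns frequency counting into a control problem for a random walk. The construction is in Section 4 and the upper bound in Section 5. Section 6 draws the consequences for learning and significance testing, and Section 7 concludes.

## 2 Episodes and Their Generating Models

An $L$-node episode is a word $\beta=(B_1\to\cdots\to B_L)$ over an alphabet of $M$ event types. Its indices are read modulo $L$. Its frequency $f_\beta$ in $\mathbf o=(o_1,\ldots,o_T)$ is the maximum number of nonoverlapping occurrences. Equivalently, it is the largest $k$ such that the $k$-fold repetition $\beta^k$ is a subsequence of $\mathbf o$. Consider the automaton that waits for $B_1$, accepts it, waits for $B_2$, and continues cyclically. If it accepts $K_\beta(T)$ events, then $f_\beta=\lfloor K_\beta(T)/L\rfloor$.

The EGH $\Lambda_\alpha$ of $\alpha=(A_1\to\cdots\to A_N)$ makes an independent choice at each instant. With probability $1-\eta$ it emits a *planted* event, the $i$th of which has type $A_i$. With probability $\eta$ it emits a *noise* event of uniformly random type.

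Throughout, the data come from $\Lambda_\alpha$, the types $A_1,\ldots,A_N$ are distinct, and
$$\lambda=\frac{M(1-\eta)}{\eta}\in I,$$
where $I\subset(0,\infty)$ is a fixed compact interval. The positive constants $c,C$ may change from line to line. They depend only on $I$, as does the meaning of "large $N$."

Fix $\beta$. Record the number of planted events modulo $N$ and the number of accepted events modulo $L$. This pair is a finite Markov chain. It is irreducible, because noise can move the second coordinate alone. Hence the following limits exist almost surely and are deterministic.

**Definition 1.** The *coverage* of $\beta$ is $r_\beta=\lim_{T\to\infty}Lf_\beta/T$. Its *capture* $m_\beta$ is the limiting fraction of planted events that its automaton accepts.

A noise event is accepted with probability $1/M$ in every state, so
$$r_\beta=\frac{\eta}{M}+(1-\eta)m_\beta=(1-\eta)\left(\frac1\lambda+m_\beta\right).\tag{1}$$
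Thus capture is the only part of the coverage that depends on the episode. It is unchanged when $\beta$ is cyclically rotated or replaced by $\beta^k$.

**Theorem 1.** *The generating episode has capture*
$$m_\alpha=\frac{\sum_{i=0}^{N-1}\lambda^i}{\sum_{i=0}^{N-1}(N-i)\lambda^i}.\tag{2}$$
*In particular,*
$$\max\{1/N,\,1-1/\lambda\}\le m_\alpha\le(1-1/\lambda)_++\frac2{N+1}.$$

**Proof.** Let $d$ be the number of accepted events minus the number of planted events, modulo $N$. Noise increases $d$ with probability $\eta/M$. A planted event is accepted exactly when $d=0$, and otherwise it decreases $d$. The weights $\pi(d)=1+\lambda+\cdots+\lambda^{N-1-d}$ give the same net flow $\eta/M$ across every edge of the cycle. They are therefore stationary, which proves (2).

Write (2) as $U/V$. Then $V\le NU$ and $(\lambda-1)V=\lambda U-N$, so $m_\alpha=1-1/\lambda+N/(\lambda V)$. This gives both lower bounds. For the upper bound, use $V\ge N(N+1)/2$ when $\lambda\ge1$. When $\lambda\le1$, Chebyshev's sum inequality gives $V\ge(N+1)U/2$. □

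## 3 Frequency Counting as a Walk with Walls

Let $X_j$ be the number of planted events emitted up to and including the $j$th acceptance by the automaton of $\beta$. After acceptance $j-1$, the number of planted events before the next noise event of type $B_j$ is geometric with mean $\lambda$. By the strong Markov property, $(X_j)$ has the law of the recursion
$$X_j=\min\bigl(X_{j-1}+G_j,\ \min\{w>X_{j-1}:A_w=B_j\}\bigr).\tag{3}$$
Here $\min\emptyset=\infty$, and the $G_j$ are independent with $P(G_j\ge g)=(\lambda/(1+\lambda))^g$ for integers $g\ge0$. Their variance is $\sigma^2=\lambda(1+\lambda)$.

Put $S_j=G_1+\cdots+G_j$. The *lag* $D_j=X_0+S_j-X_j$ is nondecreasing and lies in $[0,S_j]$. Since $X_j/j$ is uniformly integrable, (1) gives
$$s_\beta:=\lim_{j\to\infty}\frac{EX_j}{j}=\frac{1-\eta}{r_\beta},\qquad m_\beta=\frac1{s_\beta}-\frac1\lambda\ge\frac{\lambda-s_\beta}{\lambda^2}.\tag{4}$$
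So a frequent episode is one that makes the walk slow. At each step the episode places a wall, repeated with period $N$, without seeing where the walk is.

For the construction, one wall per step is enough.

**Definition 2.** A *schedule* of length $\tau$ is a sequence of integers $w_1,\ldots,w_\tau$. Its walk moves at step $j$ from $x$ to $\min(x+G_j,w_j)$ if $x<w_j$, and to $x+G_j$ otherwise. To *shift* the schedule by an integer $z$ is to add $z$ to every $w_j$.

We also write $X_j$ and $D_j$ for this walk and its lag, with $P_x$ and $E_x$ indicating a start at $x$. Each step is a nondecreasing function of $x$. If $B_j=A_{w_j}$, the step (3) from any point is no larger than the step of the schedule from that point. Induction gives the following *comparison property*: the walk (3) stays at or below the walk of the schedule, provided it starts at or below it and uses the same $G_j$. This remains true if the schedule is shifted by a multiple of $N$.

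## 4 Constructing Spurious Frequent Episodes

**Definition 3.** A schedule of length $\tau$ is a *$(\tau,\ell,\delta)$-sweep* if
$$P_0(X_\tau>\lambda\tau-\ell)\le\delta.$$

A copy of a sweep *succeeds* if its $\tau$ geometric variables would bring the unshifted walk from $0$ to at most $\lambda\tau-\ell$. By monotonicity, a successful copy shifted by $z$ takes every starting point at most $z$ to at most $z+\lfloor\lambda\tau-\ell\rfloor$.

We first obtain a sweep whose lag $\ell$ is much larger than the fluctuations of $S_\tau$. We then make it very reliable, and finally turn it into an episode.

### 4.1 A Sweep That Outruns Diffusion

The *strength* of a schedule is
$$\kappa=\frac1\tau\sum_{x\in\mathbb Z}E_xD_\tau.$$
The lag vanishes for $x\ge\max_jw_j$ and is at most $S_\tau\mathbf 1\{x+S_\tau>\min_jw_j\}$. Hence $E_xD_\tau$ and $E_xD_\tau^2$ decay exponentially in $|x|$, and $\kappa$ is finite. A schedule of length one has positive strength.

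Randomly placed copies of a schedule act as a potential barrier. A moving barrier gathers probability in front of it, as in the travelling potentials of stochastic Stokes drift [10]. The copies then meet the walk more often, so the combined schedule is stronger than its parts. The next proof uses this feedback to show that strength is unbounded.

**Lemma 1.** *For every $\omega,\delta>0$, there is a finite family of schedules that contains, for each $\lambda\in I$, a $(\tau,\ell,\delta)$-sweep with $\ell\ge\omega\sqrt\tau$.*

**Proof.** Fix $\lambda$ until the end of the proof. Also fix a continuously differentiable probability density $u$ on $\mathbb R$ that vanishes outside $[0,1]$. Let $F$ be its distribution function.

*Step 1: a diffusion limit.* Take a schedule of length $\tau$ and strength $\kappa>0$, a number $v>0$, and a large integer $n$. Put $y_i=(\lambda-v/n)i\tau$. Run copies $i=0,1,\ldots$ of the schedule consecutively. Shift copy $i$ by $\lfloor y_i+nU_i\rfloor$, where the $U_i$ are independent with density $u$.

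Let $Z_i^n=(X_{i\tau}-y_i)/n$. Relative to its shift, copy $i$ starts at $\lceil n(Z_i^n-U_i)\rceil$. Thus $Z^n$ is a time-homogeneous Markov chain. Given $Z_i^n=z$, the relative starting point equals $x$ with probability
$$u(z)/n+O((1+|x|)/n^2),$$
uniformly in $z$. Error terms in this step may depend on the schedule, $u$, and $v$. The lag $D$ incurred during the copy therefore satisfies
$$ED=\tau\kappa u(z)/n+O(n^{-2}),\qquad ED^2=O(n^{-1}).\tag{5}$$

The increment of $Z^n$ is $(S_\tau-\lambda\tau-D)/n+v\tau/n^2$. With $h=\tau/n^2$, its first, second, and fourth moments are, uniformly in $z$,
$$h(v-\kappa u(z))+o(h),\qquad h\sigma^2+o(h),\qquad o(h).$$
The limiting drift is bounded and Lipschitz. Under these conditions, the diffusion approximation theorem [11, Theorem 11.2.3] states that, if $Z_0^n\to z$, the process $Z^n_{\lfloor t/h\rfloor}$ converges weakly to the solution of
$$dZ_t=(v-\kappa u(Z_t))\,dt+\sigma\,dW_t,\qquad Z_0=z.$$
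With $H=2\kappa/\sigma^2$, this diffusion has scale density
$$p(x)=\exp(-2vx/\sigma^2+HF(x)).$$

*Step 2: strength is unbounded.* Let $\kappa^*$ be the supremum of all strengths. By (5), the expected lag over $\lfloor t/h\rfloor$ copies, starting from $\lfloor nz\rfloor$, is
$$n\left(\kappa\,E_z\int_0^tu(Z_s)\,ds+o(1)\right).$$
Every realization of the shifts is a schedule of length $(t+o(1))n^2$ and strength at most $\kappa^*$. Averaging over the shifts and applying Fatou's lemma gives
$$\kappa^*\ge\frac\kappa t\int_{\mathbb R}E_z\int_0^tu(Z_s)\,ds\,dz.\tag{6}$$

On the negative half-line, $Z$ is Brownian motion with drift $v$. Fix $\xi\in(0,1)$. Uniformly over $z\in[-(1-\xi)vt,0]$, it reaches $0$ before time $(1-\xi/2)t$ with probability tending to one as $t\to\infty$. Apply the strong Markov property in (6), let $t\to\infty$, and then let $\xi\to0$. We obtain
$$\kappa^*\ge\kappa vJ,\qquad J=E_0\int_0^\infty u(Z_s)\,ds.$$

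The Green function formula for a diffusion that is transient to $+\infty$ [12, Chapter II] gives
$$J=\frac2{\sigma^2}\int_0^1\frac{u(y)}{p(y)}\int_y^\infty p(x)\,dx\,dy.$$
Keep only $x\ge1$ and use $p(y)\le e^{HF(y)}$. Then
$$vJ\ge e^{-2v/\sigma^2}\int_0^1u(y)e^{H(1-F(y))}\,dy=e^{-2v/\sigma^2}\,\frac{e^H-1}{H}.$$
Letting $v\to0$ yields $\kappa^*\ge\kappa(1+H/2)=\kappa+\kappa^2/\sigma^2$. If $\kappa^*$ were finite, taking $\kappa$ close to $\kappa^*$ would give a contradiction.

*Step 3: the sweep.* Take $v=\omega+3$ and $Z_0=0$. Choose $R$ so that Brownian motion with drift $v$ and variance parameter $\sigma^2$ rises by $R$ within unit time with probability less than $\delta/2$. If $Z_1\ge2$, then either $Z$ reaches $2$ before $-R$, or it returns from $-R$ to $0$ within unit time. The first event has probability
$$\frac{\int_{-R}^0p}{\int_{-R}^2p}\le\frac{\int_{-R}^0p}{\int_1^2p}.$$
For fixed $R$ and $v$, the last ratio is a constant times $e^{-H}$. By Step 2, we can choose the initial schedule so that $P(Z_1\ge2)<\delta$.

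For large $n$, some realization of the first $\lfloor1/h\rfloor$ shifts then gives a schedule of length $\tau'\sim n^2$ with
$$P_0\bigl(X_{\tau'}\ge\lambda\tau'-v\tau'/n+2n\bigr)<\delta.$$
Put $d=\lfloor\lambda\tau'-v\tau'/n+2n\rfloor$. For large $n$,
$$\lambda\tau'-d>\omega\sqrt{\tau'},\qquad P_0(X_{\tau'}>d)<\delta.$$
With the schedule and $d$ fixed, both left sides are continuous in $\lambda$. The inequalities therefore hold in a neighborhood of $\lambda$, and finitely many such neighborhoods cover $I$. □

### 4.2 Making the Sweep Reliable

We alternate concatenation and repetition, in the spirit of the series-parallel amplification of Moore and Shannon [13]. Each round roughly halves the lag per step and squares the failure probability.

**Lemma 2.** *For large $N$, there is a $(\tau,\ell,N^{-4})$-sweep with $\tau\le C\log^5N$ and $\ell/\tau\ge c/\log N$.*

**Proof.** Start with any $(\tau,\ell,\delta)$-sweep, and let $d=\lfloor\lambda\tau-\ell\rfloor$.

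*Concatenation.* Running $k$ copies with shifts $0,d,\ldots,(k-1)d$ gives a $(k\tau,k\ell,k\delta)$-sweep.

*Repetition.* For $g>0$, run two copies with shifts $0$ and $\lfloor\lambda\tau+g\rfloor$. Suppose that in each copy the geometric variables sum to at most $\lambda\tau+g$. Then the second copy starts at or below its shift, and success of either copy gives $X_{2\tau}\le2\lambda\tau-\ell+g$. The two successes are independent. We thus have a sweep with parameters
$$\bigl(2\tau,\ \ell-g,\ \delta^2+2P(S_\tau>\lambda\tau+g)\bigr).\tag{7}$$

Bernstein's inequality gives $P(S_t>\lambda t+g)\le\exp(-c_1\min(g^2/t,g))$, where $c_1>0$ depends only on $I$. Apply Lemma 1 with $\omega=\max(1,10/c_1)$ and $\delta_0=2^{-9}e^{-1}$ to get a $(\tau_0,\ell_0,\delta_0)$-sweep with $\tau_0\le C$. We claim that there are sweeps with
$$\tau_i=32^i\tau_0,\qquad\ell_i=\tfrac12(16^i+8^i)\ell_0,\qquad\delta_i=2^{-9}e^{-2^i}.$$

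To pass from $i$ to $i+1$, concatenate 16 copies and apply (7) with $g=4\cdot8^i\ell_0$. The new length is $32\tau_i$, and the new lag is $16\ell_i-g=\ell_{i+1}$. Also $\min(g^2/(16\tau_i),g)\ge2^i\omega$. The failure probability is therefore at most
$$256\delta_i^2+2e^{-10\cdot2^i}\le\delta_{i+1},$$
because $e^{-8}<2^{-11}$. This proves the claim. Now choose $i$ with $4\log N\le2^i<8\log N$. □

### 4.3 From Sweeps to Episodes

**Theorem 2.** *For large $N$ and every $\lambda\in I$:*

1) *For every $L\ge CN\log N$, some $L$-node episode $\beta$ has $m_\beta\ge c/\log N$.*

2) *Some $N$-node episode $\beta$ has $m_\beta\ge c/(\sqrt N\log^2N)$.*

**Proof.** In both parts we specify a schedule, set $B_j=A_{w_j}$, and use the comparison property.

For part 1, take the sweep of Lemma 2. Put $d=\lfloor\lambda\tau-\ell\rfloor$, which is nonnegative since the sweep can succeed, and put $k=\lfloor L/\tau\rfloor$. Concatenate $k$ copies. Fill the remaining $L-k\tau$ steps with the walls $kd+1,kd+2,\ldots$.

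We maintain an upper bound $y$ on the walk (3), starting from $y=0$. At the start of each copy, $y$ will be congruent modulo $N$ to the shift of that copy. The updates are as follows.

- After a successful copy, add $d$.
- After a failed copy, add $d+NS_\tau$, where $S_\tau$ is the sum of its geometric variables.
- After a filler step, add $1$.
- At the end of a period of $L$ steps, round $y$ up to a multiple of $N$.

By the Cauchy-Schwarz inequality, failures contribute at most $N(N^{-4}ES_\tau^2)^{1/2}\le C\tau/N$ per copy in expectation. Hence
$$s_\beta\le\frac{k(d+C\tau/N)+\tau+N}{L}\le\lambda-\frac\ell\tau+\frac CN+\frac{2N}{L}.$$
Part 1 now follows from Lemma 2 and (4).

For part 2, concatenate copies from Lemma 2 to get a $(\tau,\ell,1/4)$-sweep with
$$\sqrt N\le\tau\le2\sqrt N,\qquad\ell=c\sqrt N/\log N.$$
Let $k=\lfloor N/\tau\rfloor$. Run copies $i=0,\ldots,k-1$ with shifts $z_i=\lfloor\lambda i\tau\rfloor+3i\tau$, and fill the remaining steps arbitrarily.

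Consider a period that starts at any point $x$, and count steps and lag from its start. For $k/2\le i<k$, the numbers $3i\tau$ have spacing $3\tau$ and span an interval longer than $N$. So there are such an $i$ and an integer $z\equiv z_i\pmod N$ for which $t=i\tau$ satisfies
$$N/3\le t\le N,\qquad|z-x-\lambda t|\le3\tau+1.$$
By the Berry-Esseen theorem, the event $z-\ell/2<x+S_t\le z$ has probability at least $c\ell/\sqrt N$. On this event, $X_t\le z$.

Independently, with probability at least $1/2$, copy $i$ succeeds and $S_{t+\tau}-S_t\ge\lambda\tau-\ell/4$. This follows from Chebyshev's inequality, since $\tau/\ell^2\to0$. When all these events occur,
$$D_{t+\tau}\ge(z-\ell/2+\lambda\tau-\ell/4)-(z+\lambda\tau-\ell)=\ell/4.$$
Every period therefore adds expected lag at least $c\ell^2/\sqrt N$, whatever its starting point. Dividing by $N$ and using (4) proves part 2. □

## 5 A Matching Upper Bound

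To limit all episodes at once, we follow the distribution of the walk modulo $N$ and construct a bounded function of it. Lag in excess of $(\lambda-1)_+$ forces this function to grow, up to a small error. The function is a sum over pairs of sites. Such sums are familiar from Glimm's interaction potential [14] and from energy arguments for controlled diffusion [15].

**Theorem 3.** *For large $N$, every $\lambda\in I$, and every episode $\beta$ of any size,*
$$m_\beta\le\left(1-\frac1\lambda\right)_++\frac{C\,N^{-c(\lambda-1)_+}}{\log N}.$$

**Proof.** *Step 1: one step of the walk.* Let $\nu$ and $\nu'$ be the distributions of $X_{j-1}$ and $X_j$ modulo $N$. Since the $A_i$ are distinct, step $j$ has at most one wall $w\in\mathbb Z_N$.

View the step as a series of attempts. Each attempt advances the walk by one with probability $\lambda/(1+\lambda)$, and otherwise ends the step. The step also ends on arrival at $w$. Let $b(x)$ be the probability that it ends through a failed attempt at $x$. The expected number of moves from $x$ to $x+1$ is then $\lambda b(x)$.

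At a given site $x$, abbreviate
$$a=\nu(x),\qquad n=\nu'(x),\qquad b=b(x),\qquad b^-=b(x-1).$$
Let $\mu=\lambda b(w-1)$, with $\mu=0$ if there is no wall. Then
$$\begin{aligned}(1+\lambda)b&=a+\lambda b^-,& n&=b&&(x\ne w),\\(1+\lambda)b&=a,& n&=b+\mu&&(x=w).\end{aligned}\tag{8}$$
At every site, $n-a=\lambda b^--\lambda b$. Moreover, $\sum_xb(x)=1-\mu$, so the expected displacement is $\lambda(1-\mu)$. The time average of $\lambda\mu$ is thus $\lambda-s_\beta$.

*Step 2: the potential.* For a parameter $0<\theta\le1/(1+2\lambda)$, put
$$t_0=N^{-1/2},\qquad\phi(t)=\min\{1,(t/t_0)^\theta\}.$$
This function is concave and nondecreasing, and it satisfies
$$\phi(zt)\le z^\theta\phi(t)\quad(z\ge1),\qquad t-t_0\le t\phi(t')\le t\quad(t'\ge t).\tag{9}$$
Write $\phi_a,\phi_n,\phi_b,\phi_-$ for its values at $a,n,b,b^-$.

Define a kernel on $\mathbb Z_N$ by $k(0)=1/2$ and $k(d)=1-d/N$ for $1\le d<N$. Then
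$$k(d+1)-k(d)=-\frac1N+\frac{\mathbf 1\{d=0\}+\mathbf 1\{d=-1\}}2.\tag{10}$$
Set
$$\Psi(\nu)=\sum_x\phi(\nu(x)),\qquad Q(\nu)=\sum_{x,y}\phi(\nu(x))\,\nu(y)\,k(x-y).$$
Concavity gives $0\le Q\le\Psi\le N\phi(1/N)=N^{1-\theta/2}$.

Define $\zeta(x)$ by $\phi_n-\phi_a=\lambda\phi_--\lambda\phi_b+\zeta(x)$, and let
$$V(x)=\sum_{y\ne x}\nu'(y)k(x-y)\in[0,1-n].$$
In $Q$, first replace $\nu(y)$ by $\nu'(y)$, and then replace $\phi(\nu(x))$ by $\phi(\nu'(x))$. Summation by parts with (10) gives
$$\begin{aligned}Q(\nu')-Q(\nu)={}&\frac\lambda N\Bigl[(1-\mu)\Psi(\nu)-\sum_x\phi_b\Bigr]\\&+\frac\lambda2\sum_x\bigl[n(\phi_b+\phi_-)-(b+b^-)\phi_a\bigr]+\sum_x\zeta(x)\Bigl(\frac n2+V(x)\Bigr).\end{aligned}$$
Since $b\le n$, we have $\sum_x\phi_b\le\Psi(\nu')$. The bounded function $\widetilde Q=Q+\lambda\Psi/N$ therefore satisfies
$$\widetilde Q(\nu')-\widetilde Q(\nu)\ge-\lambda\mu N^{-\theta/2}+R,\qquad R=\sum_x\bigl(e(x)+\zeta(x)V(x)\bigr),\tag{11}$$
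where
$$2e(x)=2\lambda n\phi_b+n(\phi_n-\phi_a)-\lambda(b+b^-)\phi_a.\tag{12}$$

*Step 3: sites without a wall.* Here $n=b$ and $(1+\lambda)b=a+\lambda b^-$, so concavity gives $\zeta(x)\ge0$.

Let $\gamma(t)=\phi(t)-(1+2\lambda)t\phi'(t)$, using the right derivative, and let $\gamma(0)=0$. This function equals $(1-(1+2\lambda)\theta)\phi(t)$ below $t_0$, and equals $1$ from $t_0$ onward. Hence $\Gamma(t)=\int_0^t\gamma$ is convex, and $t-t_0\le\Gamma(t)\le t$.

If $b>0$, the tangent inequality gives $\phi_a\le\phi_b+\lambda(b-b^-)\phi'(b)$. Substituting it into (12),
$$\begin{aligned}2e(x)&=(1+2\lambda)b\phi_b-\bigl((1+\lambda)b+\lambda b^-\bigr)\phi_a\\&\ge\lambda(b-b^-)\gamma(b)+\lambda^2(b-b^-)^2\phi'(b)\\&\ge\lambda\bigl(\Gamma(b)-\Gamma(b^-)\bigr).\end{aligned}\tag{13}$$
If $b=0$, then $a=b^-=0$ and the final bound is trivial. These bounds telescope around the cycle. In particular, $R\ge0$ when there is no wall.

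*Step 4: the wall.* From now on, the abbreviations refer to $x=w$. By (13), the other sites contribute at least
$$\lambda(\Gamma(b^-)-\Gamma(b))=\mu-\lambda b+O(t_0)$$
to $2R$. Put $\rho=\lambda\phi_b-\phi_a$. Using $n=b+\mu$, $a\ge b$, and (9) in (12), we get
$$2e(w)=\lambda b+\mu+2\mu\rho+O(t_0).$$
Consequently,
$$R\ge\mu(1+\rho)+\zeta(w)V(w)-Ct_0,\tag{14}$$
where $\zeta(w)=\rho+\phi_n-\lambda\phi_-$ and $0\le V(w)\le1-\mu$.

*Step 5: the choice of $\theta$.* Write $\epsilon=\lambda-1$. Suppose first that $\epsilon\ge1/\log N$, and take
$$\theta=\min\left\{\frac1{1+2\lambda},\ \frac{\log\lambda}{\log(1+\lambda)}\right\}\ge c\epsilon.$$
By (8) and (9), $\phi_a\le\lambda\phi_b$, so $\rho\ge0$. Since $n\ge b^-$, we also have $\zeta(w)\ge-\epsilon$. Thus
$$R\ge\mu-\epsilon(1-\mu)-Ct_0=\lambda\mu-\epsilon-Ct_0.$$
This also holds at steps without a wall. Averaging (11) over time removes its left side and gives
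$$(\lambda-s_\beta)(1-N^{-\theta/2})\le\epsilon+CN^{-1/2}.$$
Since $\theta\log N\ge c$, it follows that
$$1-s_\beta\le\frac{\epsilon}{N^{\theta/2}-1}+CN^{-1/2}\le\frac{CN^{-\theta/4}}{\log N}.$$
The last step uses $z/(e^z-1)\le e^{-z/2}$ with $z=(\theta\log N)/2$. Equation (4) now gives the theorem in this case.

Suppose next that $\epsilon<1/\log N$, and take $\theta=1/\log N$. Since $a=(1+\lambda)b$ and $b^-\le n/\lambda$, (9) gives $\phi_a\le\phi_b+C\theta$ and $\phi_-\le\phi_n+C\theta$. Also $\phi_n\ge\phi_b$ and $\epsilon<\theta$. Hence
$$1+\rho\ge\lambda-\epsilon(1-\phi_b)-C\theta\ge\lambda-C\theta,$$
$$\zeta(w)\ge-\epsilon(\phi_n-\phi_b)+\lambda(\phi_n-\phi_-)-C\theta\ge-C\theta.$$
So $R\ge\lambda\mu-C\theta$ at every step. Averaging (11) gives $(\lambda-s_\beta)(1-e^{-1/2})\le C/\log N$, and (4) yields $m_\beta\le C/\log N$. Since $N^{-c\epsilon_+}\ge e^{-c}$ in this case, the proof is complete. □

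## 6 Consequences for Episode Discovery

### 6.1 The Largest Advantage of a Spurious Episode

**Corollary 1.** *For large $N$ and $\lambda\in I$,*
$$\sup_\beta\frac{r_\beta}{r_\alpha}\le1+\frac{CN^{-c(\lambda-1)_+}}{\log N}.$$
*If also $\lambda\le1+c/\log N$, this supremum is $1+\Theta(1/\log N)$. If $\lambda\le1$, then $\sup_\beta m_\beta/m_\alpha=\Theta(N/\log N)$.*

**Proof.** By (1), $r_\beta/r_\alpha-1=(m_\beta-m_\alpha)/(1/\lambda+m_\alpha)$. Apply Theorems 1 and 3 for the upper bounds, and Theorems 1 and 2 for the lower bounds. Take the constant in the range of $\lambda$ to be at most half of the constant $c$ in Theorem 2. □

The value $\eta=M/(M+1)$ arose in [1] from comparing the weights of state sequences. Corollary 1 gives it a second meaning. The advantage of order $1/\log N$ disappears at this value, within a window of order $1/\log N$ in $\lambda$.

### 6.2 Frequency and Likelihood

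The episodes $\alpha$ and $\alpha^k$ generate the same process. The class of EGHs of $L$-node episodes with the true noise parameter therefore contains the source whenever $N$ divides $L$.

**Corollary 2.** *Let $N$ be large and $\lambda\in I$. Suppose that either*

1) *$L=N$ and $\lambda\le1+c/(\sqrt N\log^2N)$, or*

2) *$L\ge CN\log N$ is a multiple of $N$ and $\lambda\le1+c/\log N$.*

*Almost surely, for all large $T$, every $L$-node episode that maximizes the likelihood at the true $\eta$ is a rotation of $\alpha^{L/N}$, and no most frequent $L$-node episode is such a rotation.*

**Proof.** All these rotations have capture $m_\alpha$. By Theorems 1 and 2, some $L$-node episode has strictly larger capture. Its lead in frequency grows linearly in $T$.

For the likelihood, let $F_1$ and $F_2$ be the relative frequencies of symbols and of cyclically adjacent pairs in $\beta$. Under $\Lambda_\beta$, the symbol $x$ has limiting frequency $(1-\eta)F_1(x)+\eta/M$. The adjacent pair $xy$ has limiting frequency
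$$(1-\eta)^2F_2(x,y)+\frac{\eta(1-\eta)}M\bigl(F_1(x)+F_1(y)\bigr)+\frac{\eta^2}{M^2}.$$
These limits determine $F_2$. Since the $A_i$ are distinct, they agree with the limits under $\Lambda_\alpha$ only if $\beta$ is a rotation of $\alpha^{L/N}$.

For every other $\beta$, the two laws on infinite sequences are mutually singular. The martingale $P(\mathbf o\mid\Lambda_\beta)/P(\mathbf o\mid\Lambda_\alpha)$ then tends to zero almost surely under $\Lambda_\alpha$. There are only finitely many such $\beta$. □

For $\lambda>1$, Theorem 1 of [1] shows that an episode maximizing the likelihood along its best state sequence is a most frequent episode. In the part of either range above where $\lambda>1$, assumption A1 thus fails almost surely for all large $T$. It cannot be dropped from Theorem 2 of [1], even when the model, its size, and its noise parameter are all correct.

### 6.3 Significance

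The test of [1] declares $\beta$ significant when $K_\beta(T)$ exceeds $T/M$ by a term of order $\sqrt T$. By (1), the limiting margin per event is $(1-\eta)(m_\beta-1/M)$.

Take $M=N$ and fix $\lambda<1$. Formula (2) gives $m_\alpha-1/N\sim\lambda/((1-\lambda)N^2)$, and $1-\eta=\lambda/(M+\lambda)$. The generating episode therefore has margin $\Theta(M^{-3})$. By Theorems 2 and 3, the supremum of the margin over all episodes is $\Theta(1/(M\log M))$. In heavy noise, the episode that clears the threshold by the widest margin need not be the one that produced the data.

## 7 Conclusions

We considered an EGH with $N$ distinct event types, with $N$ large and $\lambda$ in a fixed compact range. The generating episode always has coverage within a factor $1+O(1/\log N)$ of the best. For $\lambda\le1+c/\log N$, this order cannot be improved.

The results concern the limit of infinite data. We have not estimated the constants in Lemma 1, so we make no claim about the size of the effect for short episodes.

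Three questions remain open. Theorem 3 does not decide whether the generating episode is exactly optimal once $\lambda\ge1+C/\log N$. We have not proved a matching upper bound for competitors with exactly $N$ nodes. Finally, our competitors may repeat event types, and the best capture without repetitions may be smaller.
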